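# Can Mixed-Autonomy Traffic Move from One Equilibrium to Another without Leaving Equilibrium?

Claude

*Autonomous unpublished manuscript*

## Abstract

When the capacity gained from autonomous vehicles differs from road to road, a traffic network can have many Wardrop equilibria with different social delays. We ask whether these equilibria form a connected set, so that traffic could pass from the worst to the best while every vehicle stays on a fastest route. We consider nonatomic routing with fixed demands and strictly increasing link delays. We show that the answer can be negative even with a single origin–destination (O/D) pair, and that the equilibrium delays need not fill an interval.

For acyclic networks with a single O/D pair, we give an exact condition under which the equilibrium set is connected for all such delays and all demands. It holds on series–parallel networks and on the Wheatstone network, whatever the capacity gains. We then ask how much the gains may vary on an arbitrary network. With a single O/D pair and $n$ nodes, a relative variation of at most $1/(2n^2)$ guarantees connectedness, and the order $n^{-2}$ is optimal. With multiple O/D pairs there is still a positive tolerance independent of the delays, but it can be exponentially small in the number of links, even with two pairs.

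## 1 Introduction

Autonomous vehicles can follow one another closely, which may raise the capacity of a road by a factor of two or three [1]. The gain is unlikely to be the same on a freeway and on a city street. While regular and autonomous vehicles share the network, congestion therefore depends on how the two classes are sorted among the roads.

Mehr and Horowitz [2] studied selfish routing in this setting, using the capacity model of [3]. They proved that the equilibrium social delay is unique when all roads gain the same factor. For unequal gains, they exhibited networks in which the best and worst equilibrium delays differ. They concluded by calling for ways to steer traffic toward the better equilibria.

Related work has bounded the price of anarchy [4] and designed tolls for homogeneous networks [5] and for parallel roads [6]. Other work computes best equilibria on parallel roads under a different delay model [7], or considers altruistic autonomous vehicles [7, 8]. That multiclass equilibria need not be unique goes back to Netter [9]; see also [10]. Milchtaich characterized the topologies that guarantee uniqueness with user-specific costs [11] and those that exclude Braess's paradox [12].

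In this paper, we ask whether a better equilibrium can be reached *through equilibria*. A vehicle is indifferent among its fastest routes, so a navigation service can choose among them without asking anyone to take a slower route. A curve of equilibria describes a gradual change made of such choices. If the equilibrium set is disconnected, some changes cannot be made in this way. To our knowledge, this question has not been studied for mixed autonomy. The usual convexity argument does not apply, because the costs are not monotone [4].

Let $\epsilon$ be the relative variation of the capacity gains, defined in (1). For strictly increasing delays, we obtain the following results.

- On a six-node network with one O/D pair and at most threefold gains, the best equilibrium cannot be reached from a worse one (Example 1).
- With one O/D pair, the equilibrium set is connected unless the network has a structure that we call a *lock*. On an acyclic network, every lock disconnects the set for suitable delays (Theorem 1). Series–parallel networks and the Wheatstone network have no lock (Proposition 4).
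- With one O/D pair and $n$ nodes, $\epsilon\le 1/(2n^2)$ guarantees connectedness. For infinitely many $n$, $\epsilon=48/(n-13)^2$ does not (Theorem 2).
- With multiple O/D pairs and link set $L$, the condition $\epsilon<1/(8n^3|L|!)$ guarantees connectedness. With two pairs, connectedness can fail when $\epsilon$ is exponentially small in $|L|$ (Theorem 3).

In each positive result, polynomial delays give a contractible equilibrium set, so any two equilibria are joined by a curve of equilibria.

Our proofs use a nonnegative function whose stationary points are all zeros. Such functions were used by Facchinei [13] to study the connectedness of solution sets of $P_0$ complementarity problems; see also [14]. Our function is a duality gap for Beckmann's program [15, 16]. The new step is to identify its other possible stationary points with structures in the network.

Section 2 sets up the model, and Section 3 recalls the results that we use. Section 4 gives the example and a general sufficient condition. Sections 5 and 6 treat single and multiple O/D pairs, and Section 7 concludes.

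## 2 Nonatomic Selfish Routing

Let $G=(N,L,W)$ be a directed network with $n=|N|$ nodes, links $L$ and O/D pairs $W$. Parallel links are allowed, but loops are not. Each pair $w=(o_w,d_w)$ has a nonempty set $\mathcal P_w$ of simple paths, a demand $r_w>0$ and an autonomy fraction $\alpha_w\in[0,1]$. A flow $f=(f^r_p,f^a_p)\ge0$ of regular and autonomous vehicles is feasible if
$$\sum_{p\in\mathcal P_w}f_p^r=(1-\alpha_w)r_w,\qquad \sum_{p\in\mathcal P_w}f_p^a=\alpha_wr_w\qquad(w\in W).$$
The feasible flows form a polytope $\mathcal F$. We write $f^r_l$ and $f^a_l$ for the resulting link flows.

### 2.1 Delay Characterization

Link $l$ has capacity $m_l$ for regular traffic and $M_l$ for autonomous traffic. Its degree of capacity asymmetry is $\mu_l=m_l/M_l\in(0,1]$, and its *load* is
$$z_l=f_l^r+\mu_lf_l^a.$$
We write $z=\sum_wz^w$, where $z^w$ is the load due to pair $w$. Both classes experience the delay $e_l(z_l)$.

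We call the delays *admissible* if each $e_l$ is positive, continuous, strictly increasing and unbounded. The Bureau of Public Roads (BPR) delays of [2] have the form $a_l+b_lz_l^{\beta_l}$, and are admissible when their parameters are positive.

The *heterogeneity* of the network is
$$\epsilon=\frac{\max_l\mu_l-\min_l\mu_l}{\max_l\mu_l+\min_l\mu_l}.\tag{1}$$

For link weights $\omega$, let $\omega(p)$ be the total weight of path $p$. The weights $\mu\omega$ and $|\omega|$ are defined link by link. Up to a common positive factor, every $\mu_l$ lies in $[1-\epsilon,1+\epsilon]$. Hence
$$(\mu\omega)(q)\le(\mu\omega)(p)\quad\Longrightarrow\quad \omega(q)-\omega(p)\le\epsilon\big(|\omega|(p)+|\omega|(q)\big).\tag{2}$$

### 2.2 Wardrop Equilibrium

A feasible flow is a *Wardrop equilibrium* if each pair $w$ uses only paths of minimum delay in $\mathcal P_w$. The equilibria form a compact set $\mathcal E\subseteq\mathcal F$. The social delay is
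$$J(f)=\sum_l(f_l^r+f_l^a)\,e_l(z_l).$$
If $\mathcal E$ is connected, then $J(\mathcal E)$ is an interval.

## 3 Prior Work

### 3.1 Existence and Uniqueness

Equilibria exist in the single-class model [15] and in the model above [2, 17]. When $\epsilon=0$, the reduction in [2] to a single-class game shows that all equilibria have the same loads, so $\mathcal E$ is convex. Our question therefore concerns heterogeneous networks.

### 3.2 Circulations and Potentials

For a potential $\pi\in\mathbb R^N$ and a link $l=(v,v')$, put $(\Delta\pi)_l=\pi_{v'}-\pi_v$. A *circulation* is a vector $c\in\mathbb R^L$, with entries of any sign, that is conserved at every node. Thus $\langle c,\Delta\pi\rangle=0$ for every $\pi$.

By a *cycle* we mean a simple cycle of the underlying undirected graph, together with a direction of travel. We identify it with a circulation $C\in\{0,\pm1\}^L$. It *conforms* to $c$ if $C_lc_l>0$ whenever $C_l\neq0$. The following facts are standard [16].

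**Proposition 1.**

1. *Every circulation is a nonnegative combination of cycles that conform to it.*
2. *Let $H\subseteq L$ contain an $o$–$d$ path, and let $\omega\in\mathbb R^H$ have no negative directed cycle. Then there are reduced weights $\rho=\omega-\Delta\phi\ge0$ on $H$ such that $\rho(q)=\omega(q)-\min_p\omega(p)$, where $p$ and $q$ range over the $o$–$d$ paths in $H$.*
3. *Consider a feasible system of equations and weak inequalities, each comparing some $(\Delta\pi)_l$ with a constant of absolute value at most $\bar e$. It has a solution with $\|\pi\|_\infty\le n\bar e$.*

### 3.3 Semialgebraic Sets

The next fact follows from triangulation [18, Chapter 9] and [19, Theorem A.7].

**Proposition 2.** *A compact semialgebraic subset of Euclidean space is a retract of one of its neighborhoods.*

## 4 Connectedness in the Mixed-Autonomy Setting

We first show that the range between the best and worst equilibrium delays can contain a gap.

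**Example 1.** Take nodes $0,\dots,5$ and the single O/D pair $(0,5)$. There are three kinds of links.

- For $i=1,\dots,5$, *main link* $i$ joins $i-1$ to $i$ and has delay $a_i+z_i$, where
$$a=(1,41,25,1,41),\qquad \mu=(1,\tfrac13,\tfrac35,1,\tfrac13).$$
- For $j=1,\dots,4$, *skip* $j$ joins $j-1$ to $j+1$. It has $\mu=1$ and constant delay $202$.
- A *bypass* joins $0$ to $5$. It has $\mu=1/3$ and delay $504+\zeta/35$ at load $\zeta$.

The regular and autonomous demands are $58-\delta$ and $87+\delta$, where $0\le\delta\le1$. Let $x_j,y_j$ be the regular and autonomous flows on skip $j$, taken to be zero for $j=0,5$. Let $x_b,y_b$ be those on the bypass, and put
$$X=18-\delta-x_b,\qquad Y=27+\delta-y_b.$$
Main link $i$ then has delay $101+\theta_i$, where
$$\theta_i=(X-x_{i-1}-x_i)+\mu_i(Y-y_{i-1}-y_i).\tag{3}$$

For $\delta=0$ we have the following two equilibria. Skip and bypass flows that are not listed are zero.

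- Take $y_1=46$, $y_2=32$, $x_3=16$, $x_4=28$. Then $\theta=(-1,1,-1,1,-1)$, and every path has delay $504$.
- Take $x_b=18+\frac1{22}$ and $y_b=27$. Then every $\theta_i$ equals $-\frac1{22}$. The main road and the bypass have delay $504+\frac{17}{22}$, and all other paths are slower.

We claim that an equilibrium with $\zeta<7$ must have $\zeta=\delta=0$ and travel delay $504$.

If $\zeta<7$, then $10<X\le18$, $6<Y\le28$ and $\theta_i\le45$. An unused main link would have $\theta_i\le-60$, so the skips around it would also be unused. All traffic would then take the bypass, contrary to $\zeta<7$. Hence every main link is used, and the travel delay satisfies
$$505+\sum_i\theta_i\le504+\zeta/35<505.\tag{4}$$

A used skip $j$ forces $\theta_j+\theta_{j+1}=0$. Divide the main links into maximal blocks joined by used skips. Within a block, $\theta$ takes the values $s,-s,s,\dots$. An even block therefore contributes $0$ to $\sum_i\theta_i$, and an odd block contributes $s$. Give the odd blocks the following weights.

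| Block | $\omega$ | $X\sum\omega_i+Y\sum\mu_i\omega_i$ |
|---|---|---|
| $i$ | $1$ | $X+\mu_iY$ |
| $1,2,3$ | $(3,-9,5)$ | $-X+3Y$ |
| $2,3,4$ | $(15,-15,9)$ | $9X+5Y$ |
| $3,4,5$ | $(15,-15,15)$ | $15X-Y$ |
| $1,\dots,5$ | $(9,-27,15,-15,15)$ | $-3X-Y$ |

In each row, consecutive entries of $\omega$ have a nonpositive sum, and so do those of $\mu\omega$. By (3), the quantity $s\sum|\omega_i|=\sum\omega_i\theta_i$ is at least the entry in the last column. That entry is positive in the first four rows, so (4) forces a single block of five links. Then
$$81s\ge-3X-Y=-81+2\delta+3\zeta.$$
Together with (4), this gives $2\delta/81+\zeta/27\le s+1\le\zeta/35$, which proves the claim.

An equilibrium with $\zeta\ge7$ has travel delay at least $504.2$. Thus, for $\delta=0$, no equilibrium has travel delay in $(504,504.2)$, and the two equilibria above lie in different components of $\mathcal E$. Moreover, the best travel delay jumps upward as soon as $\delta>0$.

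The gap does not depend on the skip delays being constant. Let $\hat z_j$ be the skip loads in the first equilibrium, and give skip $j$ the delay $202+\gamma(z-\hat z_j)$. For small $\gamma>0$, these delays are admissible and both equilibria persist. By compactness, no equilibrium has travel delay $504.1$.

We now develop a condition that excludes this behavior. In a heterogeneous network, loads are not conserved at the nodes, because an autonomous vehicle changes weight from one link to the next. We compare $z$ with the single-class equilibrium $u$ that has the same node imbalances.

**Definition 1.** A feasible flow is *stalled* if there are $u^w\in\mathbb R^L_{\ge0}$ and $\pi^w\in\mathbb R^N$, with $u:=\sum_wu^w\ne z$, such that the following hold for every $w$.

- **(S1)** $z^w-u^w$ is a circulation.
- **(S2)** $\Delta\pi^w\le e(u)$, with equality wherever $u^w_l>0$.
- **(S3)** For $\omega^w=e(z)-\Delta\pi^w$, the regular vehicles of $w$ use only $\omega^w$-shortest paths in $\mathcal P_w$, and its autonomous vehicles use only $\mu\omega^w$-shortest paths.

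**Proposition 3.** *Suppose that the delays are admissible and no feasible flow is stalled. Then $\mathcal E$ is connected. If the delays are also polynomials, then $\mathcal E$ is contractible.*

*Proof.* **Step 1: a gap function.** Put
$$B_l(t)=\int_0^te_l,\qquad B_l^*(\tau)=\max_{t\ge0}\,(\tau t-B_l(t)),\qquad D_l(t,\tau)=B_l(t)+B^*_l(\tau)-t\tau.$$
The maximizer defining $B_l^*$ is unique and continuous in $\tau$, so $B_l^*$ is continuously differentiable. We have $D_l\ge0$. Moreover, $D_l(t,\tau)=0$ exactly when $\tau\le e_l(t)$, with equality if $t>0$.

For $f\in\mathcal F$, consider the convex program
$$\text{minimize }\sum_lB_l(u_l)\quad\text{subject to } u^w\ge0\text{ and (S1) for all }w.\tag{5}$$
It has a minimizer, whose value is at most $\sum_lB_l(z_l)$. Hence one constant $\bar e$ bounds all $e_l(z_l)$ and $e_l(u_l)$, for every $f$ and every minimizer. The optimality conditions of (5) provide potentials satisfying (S2). By Proposition 1(3), they can be chosen with entries bounded by $n\bar e$.

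Let $Q$ be the polytope of all $(\tau,\pi)$, with $\pi=(\pi^w)_{w\in W}$, whose entries lie in $[-n\bar e,n\bar e]$ and which satisfy $\Delta\pi^w\le\tau$ for all $w$. On $K=\mathcal F\times Q$, define
$$\begin{aligned}\Psi(f,\tau,\pi)&=\sum_lD_l(z_l,\tau_l)+\sum_w\langle\tau-\Delta\pi^w,z^w\rangle\\&=\sum_l\big(B_l(z_l)+B_l^*(\tau_l)\big)-\sum_w\langle\Delta\pi^w,z^w\rangle.\end{aligned}$$
This function is nonnegative, continuously differentiable, and convex in $(\tau,\pi)$. If $\Psi=0$, then $\Delta\pi^w\le e(z)$ with equality on the links used by $w$, so $f\in\mathcal E$.

Conversely, define a continuous map $\sigma:\mathcal F\to K$ by $\sigma(f)=(f,e(z),\pi)$, where
$$\pi^w_v=\min\{\operatorname{dist}(o_w,v),\operatorname{dist}(o_w,d_w)\}$$
and distances are measured with $e(z)$. Then $\Psi(\sigma(f))=0$ for every $f\in\mathcal E$.

**Step 2: stationary points are zeros.** Let $y=(f,\tau,\pi)$ be stationary, meaning that $\langle\nabla\Psi(y),y'-y\rangle\ge0$ for all $y'\in K$. For $p\in\mathcal P_w$, the derivatives of $\Psi$ in $f_p^r$ and $f_p^a$ are $\omega^w(p)$ and $(\mu\omega^w)(p)$. Hence (S3) holds.

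By convexity, $(\tau,\pi)$ minimizes $\Psi(f,\cdot,\cdot)$ on $Q$. Let $(u^w)$ solve (5). Using (S1), we can write
$$\Psi=\sum_l\big(B_l(z_l)-B_l(u_l)\big)+\sum_lD_l(u_l,\tau_l)+\sum_w\langle\tau-\Delta\pi^w,u^w\rangle.$$
The last two sums are nonnegative on $Q$. They vanish for $\tau=e(u)$ and the bounded multipliers of Step 1, so they also vanish at our minimizer. This gives (S2). Since $f$ is not stalled, $u=z$, and therefore $\Psi(y)=0$.

**Step 3: descent.** Let $g(y)=\operatorname{proj}_K(y-\nabla\Psi(y))-y$. This continuous map vanishes exactly at the stationary points, and it satisfies $\langle\nabla\Psi,g\rangle\le-\|g\|^2$.

Fix $\delta>0$. By Step 2 and compactness, there is $b>0$ such that $\|g\|^2\ge b$ wherever $\Psi\ge\delta$. Since $\nabla\Psi$ is uniformly continuous, we can choose $t\in(0,1]$ with $tb<\delta$ such that the map $T(y)=y+tg(y)$ satisfies
$$\Psi(Ty)\le\Psi(y)-t\|g(y)\|^2+tb/2\qquad(y\in K).$$
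The map $T:K\to K$ fixes the zeros of $\Psi$. It lowers $\Psi$ by at least $tb/2$ where $\Psi\ge\delta$, and it preserves the set $\{\Psi<2\delta\}$. Some iterate of $T$ therefore maps all of $K$ into that set.

Let $U$ be any neighborhood of $\mathcal E$. By compactness, for small $\delta$ the flow coordinate of every point of $\{\Psi<2\delta\}$ lies in $U$. Compose $\sigma$, the iterate of $T$, and the projection onto the flow coordinate. This gives a continuous map $\mathcal F\to U$ that fixes every point of $\mathcal E$.

If $\mathcal E$ were disconnected, we could take for $U$ a union of two disjoint open sets that both meet $\mathcal E$. This would contradict the connectedness of $\mathcal F$. For polynomial delays, $\mathcal E$ is semialgebraic, and we take $U$ from Proposition 2. Then $\mathcal E$ is a retract of the convex set $\mathcal F$, so it is contractible. ∎

## 5 Networks with a Single O/D Pair

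Let $(o,d)$ be the only O/D pair, and drop the index $w$. We show that a stalled flow requires a structure that depends only on $G$ and $\mu$.

### 5.1 An Exact Condition

**Definition 2.** A *lock* of $(G,\mu)$ consists of a set $H\subseteq L$ containing an $o$–$d$ path, a nonzero circulation $c$ supported in $H$, and weights $\omega\in\mathbb R^H$ with no negative directed cycle, such that:

- **(L1)** $\operatorname{sign}\omega_l=\operatorname{sign}c_l$ for every $l\in H$;
- **(L2)** every link with $c_l>0$ lies on an $o$–$d$ path that is shortest in $H$ for $\omega$ or for $\mu\omega$.

We call a link positive or negative according to the sign of $c_l$. Note that
$$\text{some positive link lies on no }\omega\text{-shortest path of }H.\tag{6}$$
Otherwise, the reduced weights $\rho$ of $\omega$ would vanish on all positive links, and we would get $0<\langle c,\omega\rangle=\langle c,\rho\rangle\le0$. A lock thus needs the two weightings, one for each vehicle class, to select different routes.

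**Theorem 1.** *Let $G$ have a single O/D pair.*

1. *If $(G,\mu)$ has no lock, then $\mathcal E$ is connected for all admissible delays, all $r>0$ and all $\alpha\in[0,1]$. If the delays are also polynomials, it is contractible.*
2. *If $G$ is acyclic and $(G,\mu)$ has a lock, then for every $r>0$ and $\alpha\in(0,1)$ there are admissible BPR delays with $\beta_l\in\{1,2\}$ for which $\mathcal E$ is disconnected.*

*Proof.* For the first part, suppose that some flow is stalled. Put
$$H=\{l:z_l+u_l>0\},\qquad c=z-u,\qquad \omega=e(z)-\Delta\pi.$$
If $u_l>0$, then $\omega_l=e_l(z_l)-e_l(u_l)$. If $u_l=0<z_l$, then $\omega_l\ge e_l(z_l)-e_l(0)>0$. Hence (L1) holds. The weight of a directed cycle equals its delay, which is positive. A positive link has $z_l>0$, so it lies on a used path, and (S3) gives (L2). We have found a lock, so the first part follows from Proposition 3.

For the second part, take a lock. Let $f^*$ spread the regular demand evenly over all $\omega$-shortest paths of $H$, and the autonomous demand evenly over all $\mu\omega$-shortest paths. By (L2), its load $z^*_l$ is positive on every positive link.

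On $H$, put $R_l=\omega_l/c_l>0$ if $c_l\ne0$, and $R_l=1$ otherwise. Define
$$e_l(t)=(\Delta\pi^*)_l+R_l(t-z_l^*)+\begin{cases}R_l(t-z_l^*)^2/(2z_l^*),&c_l>0,\\0,&c_l\le0.\end{cases}$$
Each of these functions has the form $a_l+b_lt^2$ or $a_l+b_lt$, with $b_l>0$. Since $G$ is acyclic, we can choose a potential $\pi^*$ that makes every $a_l$ positive. Give the links outside $H$ increasing affine delays so large that no equilibrium uses them. At $f^*$, every $o$–$d$ path of $H$ has delay $\pi^*_d-\pi^*_o$, so $f^*\in\mathcal E$.

Let $\mathcal E^+$ be the set of equilibria that use every positive link. It is open in $\mathcal E$ and contains $f^*$. For $f\in\mathcal E^+$, the reduced weights of $e(z)$ vanish on the positive links. Therefore
$$0\ge\langle c,e(z)\rangle=\langle\omega,z-z^*\rangle+\sum_{c_l>0}\frac{\omega_l}{2z_l^*}(z_l-z_l^*)^2.\tag{7}$$
Among feasible flows on $H$, the flow $f^*$ minimizes
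$$\langle\omega,z\rangle=\sum_p\big(f_p^r\,\omega(p)+f^a_p\,(\mu\omega)(p)\big).$$
Both terms on the right of (7) are thus nonnegative, and both must vanish. The second gives $z_l=z_l^*$ on every positive link, so $\mathcal E^+$ is also closed. The first shows that, in $\mathcal E^+$, regular vehicles use only $\omega$-shortest paths.

Finally, take a single-class equilibrium of demand $r$ for the delays $t\mapsto e_l((1-\alpha+\alpha\mu_l)t)$. Make a fraction $\alpha$ of every path flow autonomous. The result belongs to $\mathcal E$, and regular vehicles travel on every path that it uses. By (6), it does not belong to $\mathcal E^+$. Hence $\mathcal E$ is disconnected. ∎

### 5.2 Arbitrary Degrees of Capacity Asymmetry

A network is *series–parallel* if it is built from single directed links by series and parallel composition. The *Wheatstone network* has links AB, AC, BC, BD, CD and the O/D pair (A,D).

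**Proposition 4.** *Series–parallel networks and the Wheatstone network have no lock, for any $\mu$.*

*Proof.* Suppose that a series–parallel network has a lock. On each subnetwork $G'$ in its construction, $c$ is a signed flow between the two terminals, with some value $v$. Consider the distances between these terminals in $G'\cap H$, for $\omega$ and for $\mu\omega$. We prove by induction that:

- if $v=0$, then $c$ vanishes on $G'$;
- if $v\neq0$, then both distances are finite and have the sign of $v$.

This holds for a single link by (L1). It is preserved by series composition, since both parts have the same value. For a parallel composition of $G_1$ and $G_2$, with values $v_1$ and $v_2$, it is immediate if $v_1,v_2\le0$.

Suppose instead that $v_1>0$. Then $G_1$ contains a positive link. By (L2), for one of the two weightings, the distance in $G_2$ is at least the distance in $G_1$, which is positive. Thus $v_2\ge0$. If $v_2=0$, all weights on $G_2\cap H$ vanish, so $G_2\cap H$ has no path between the terminals. In either case, $v>0$ and both distances in $G'$ are positive.

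The whole network has $v=0$, so $c=0$, a contradiction.

In the Wheatstone network, a cycle conforming to $c$ consists of a positive and a negative directed path with the same ends. The possible pairs are {ABC, AC}, {BCD, BD} and {ABD, ACD}. Each of these six paths has a link such that every A–D path through that link contains the whole path. Choose this link on the positive side. Any A–D path through it becomes shorter, for both weightings, when the positive side is replaced by the negative side. This contradicts (L2). ∎

The examples of nonunique social delay in [2] use the Wheatstone network. On that network, with admissible delays, every value between the best and worst equilibrium social delay is therefore attained.

### 5.3 Nearly Homogeneous Degrees of Capacity Asymmetry

We next determine, up to a constant factor, how much heterogeneity is needed to create a lock.

**Theorem 2.** *Consider networks with a single O/D pair.*

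1. *If $\epsilon\le1/(2n^2)$, then there is no lock.*
2. *For every integer $k\ge2$, there is an acyclic network with $n=4k+13$ and $\epsilon=3/k^2$ that has a lock.*

*Proof.* Suppose that a lock exists. Let $\Omega=\max_l|\omega_l|>0$, and let $\rho$ be the reduced weights of $\omega$. By (L2) and (2), every positive link satisfies $\rho_l\le2(n-1)\epsilon\Omega$. Take a cycle $C$ that conforms to $c$ and contains a link with $|\omega_l|=\Omega$. Then
$$\Omega\le\langle\omega,C\rangle=\langle\rho,C\rangle\le2n(n-1)\epsilon\Omega.$$
Thus $\epsilon>1/(2n^2)$, which proves the first part.

For the second part, one factor of $k$ comes from accumulating small differences between the classes along a path. The other comes from reusing the accumulated difference many times around a cycle.

Put $h=k+5$, and take the nodes
$$o=s_0,\dots,s_k,\qquad b_0,\dots,b_{2h},\qquad t_0,\dots,t_k=d.$$
All links will point forward in this order. Let $g_i=1$ for even $i$ and $g_i=k+1$ for odd $i$. Define two potentials as follows.

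| Node | $\phi$ | $\psi-\phi$ |
|---|---|---|
| $s_i$ | $g_i$ | $3i/k$ |
| $b_{2j}$ | $h-j$ | $0$ |
| $b_{2j+1}$ | $h-j-2$ | $3$ |
| $t_i$ | $g_i$ | $3-3i/k$ |

Include the following links, for all indices for which their ends exist.

- (a) $(s_{i-1},s_i)$ and $(t_{i-1},t_i)$.
- (b) $(o,b_{2j})$, $(b_{2j},d)$, $(s_k,b_{2j+1})$ and $(b_{2j+1},t_0)$.
- (c) $(b_{2j+1},b_{2j+2})$, and also $(s_i,b_0)$ and $(s_i,b_{2h})$ for $i>0$.
- (d) $(b_{2j},b_{2j+1})$, and also $(b_0,t_i)$ and $(b_{2h},t_i)$ for $i<k$.

On type (a), put $\omega=\Delta\phi=\pm k$ and $\nu=\Delta\psi/\Delta\phi=1\pm3/k^2$. On the other types, put $\omega=\max(\Delta\phi,\Delta\psi)$ and $\nu=1$. Let $\mu=\nu/2$. Both signs occur on type (a), so $\epsilon=3/k^2$.

We have $\omega\ge\Delta\phi$, with equality on types (a), (b) and (c). Every $o$–$d$ path made of these types is therefore $\omega$-shortest. Such paths cover all links of these types: they can reach each $s_i$ and $b_{2j+1}$ along the $s$-chain, and they can finish along $(b_{2j},d)$ or the $t$-chain.

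Similarly, $\nu\omega\ge\Delta\psi$, with equality on types (a), (b) and (d). Each link of type (d) lies on a path of these types that starts with some $(o,b_{2j})$ and ends along the $t$-chain. This path is $\mu\omega$-shortest. Hence every link lies on a shortest path for one of the two weightings.

It remains to find $c$. Every link $(b_j,b_{j+1})$ has $\omega=1$. Both potentials equal $h$ at $b_0$, equal $0$ at $b_{2h}$, and lie strictly between these values at every $s_i$ and $t_i$. Therefore $(s_i,b_0)$ and $(b_{2h},t_i)$ have positive weight, while $(s_i,b_{2h})$ and $(b_0,t_i)$ have negative weight.

Reverse the links of negative weight and delete those of zero weight. The resulting graph contains the paths
$$b_0\to b_1\to\dots\to b_{2h},\qquad b_{2h}\to s_i\to b_0,\qquad b_{2h}\to t_i\to b_0,$$
so it is strongly connected. Sum one directed cycle through each of its links. In the original orientation, this sum is a circulation with the signs of $\omega$. With $H=L$, we obtain a lock. ∎

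## 6 Networks with Multiple O/D Pairs

With multiple O/D pairs, a small enough heterogeneity still guarantees connectedness, however steep or flat the admissible delays are. However, no tolerance that is inverse polynomial in the network size suffices. Our construction is in the spirit of the exponential sensitivity of two-commodity networks found by Lin, Roughgarden, Tardos and Walkover [20].

**Theorem 3.**

1. *If $\epsilon<1/(8n^3|L|!)$, then $\mathcal E$ is connected for all O/D pairs, demands, autonomy fractions and admissible delays. If the delays are also polynomials, it is contractible.*
2. *For every integer $k\ge2$, there is a network with $14k+9$ links, $\epsilon=1/(2^k-1)$ and admissible affine delays for which $\mathcal E$ is disconnected. It has two O/D pairs, one regular and one autonomous.*

*Proof of part 1.* By Proposition 3, it suffices to exclude a stalled flow. Suppose that one exists, and put
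$$c^w=z^w-u^w,\qquad c=z-u,\qquad\theta=e(z)-e(u),\qquad s^w=e(u)-\Delta\pi^w.$$
Then $\theta$ has the signs of $c$, and $\omega^w=\theta+s^w$. By (S2), $s^w\ge0$, and $s^w_l=0$ wherever $u^w_l>0$. Choose the unit of time so that $\max_l|\theta_l|=1$, and let $l_0$ attain this maximum.

We first claim that
$$\langle\theta,C\rangle\le8n^3\epsilon\quad\text{for every cycle }C\text{ conforming to some }c^w.\tag{8}$$
Fix $w$, and write $\omega=\omega^w$ and $s=s^w$. Directed cycles have positive weight, so $\omega$ has reduced weights $\rho$ for the pair $w$. Also, $\omega\ge-1$. Let
$$\Omega=\max\big(1,\max\{\omega_l:z_l^w>0\}\big).$$

If $q\in\mathcal P_w$ is used and $p\in\mathcal P_w$ is $\omega$-shortest, then
$$|\omega|(q)\le n\Omega,\qquad|\omega|(p)\le\omega(p)+2n\le\omega(q)+2n\le3n\Omega.$$
By (S3) and (2), every link used by $w$ therefore has $\rho_l\le4n\epsilon\Omega$.

Let $C$ conform to $c^w$. Its forward links are used by $w$, and $s$ vanishes on its backward links. Hence
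$$\langle\theta,C\rangle+\sum_{C_l=1}s_l=\langle\omega,C\rangle=\langle\rho,C\rangle\le4n^2\epsilon\Omega.\tag{9}$$
A link used by $w$ with $s_l=0$ has $\omega_l\le1$. One with $s_l>0$ has $c^w_l>0$, so it is a forward link of some such cycle. Since $4n^2\epsilon\le1/2$, inequality (9) then gives $\omega_l\le n-1+\Omega/2$. It follows that $\Omega\le2n$, and (9) yields (8).

Now let $C$ range over the cycles in (8), and consider the system
$$\operatorname{sign}(\theta_l)\sum_C\lambda_CC_l-\chi_l=\mathbf 1[l=l_0]\quad(l\in L),\qquad\lambda,\chi\ge0.$$
It is feasible, because $c/|c_{l_0}|$ is a nonnegative combination of these cycles. Its matrix has entries in $\{0,\pm1\}$ and full row rank. By Cramer's rule, a basic feasible solution has at most $|L|$ nonzero entries, each at most $(|L|-1)!$. For this solution,
$$1\le\sum_l|\theta_l|\big(\chi_l+\mathbf 1[l=l_0]\big)=\sum_C\lambda_C\langle\theta,C\rangle\le8n^3\epsilon\,|L|!<1,$$
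a contradiction. ∎

*Proof of part 2.* Take $3k+2$ disjoint links, called *roads*, and place them at positions $1,\dots,3k+2$ in the order
$$P_1,Q_1,S_1,\ \dots,\ P_k,Q_k,S_k,\ P_{k+1},Q_{k+1}.$$
Both O/D pairs have unit demand, and their intended routes are as follows.

- Pair 1 is regular and travels from position $0$ to position $3k+3$ in $k+1$ stages. It first takes $P_1$ or $Q_1$. Then, for $i=1,\dots,k$, it takes one of $S_i$, $P_{i+1}$, $Q_{i+1}$.
- Pair 2 is autonomous and travels from position $3k+3$ to position $0$. It may take a *detour* consisting of $Q_{k+1}$ and $P_{k+1}$. Otherwise, it passes through stages $i=k,\dots,1$, taking either $S_i$ or both $Q_i$ and $P_i$.

We call the detour and each option within a stage a *branch*. Give each pair its own terminals, and its own junctions at half-integer positions between consecutive stages. Complete each branch with connector links. Pair 1 needs $2(3k+2)$ connectors and pair 2 needs $5k+3$, giving $14k+9$ links in all.

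For now, give each connector the constant delay $\Lambda$ times the distance that it spans, less $3$ if it enters a road. An unintended route contains a connector pointing in the wrong direction. For large $\Lambda$, such routes are never fastest.

Put $\mu=1-2^{1-k}$ on $P_{k+1}$ and $Q_{k+1}$, and $\mu=1$ elsewhere. Then $\epsilon=1/(2^k-1)$.

From here on, vectors are indexed by roads. Define $\omega(P_i)=\omega(Q_i)=2^{i-1}$ and $\omega(S_i)=2^i$. A vector $\theta$ gives equal totals to the branches within every stage exactly when
$$\theta(P_1)=\theta(Q_1),\qquad\theta(P_{i+1})=\theta(Q_{i+1})=\theta(S_i)=\theta(P_i)+\theta(Q_i)\quad(1\le i\le k).$$
This holds exactly when $\theta$ is a multiple of $\omega$. Consequently, the $3k+1$ directions in which flow can be shifted within stages give load changes that form a basis of $\omega^\perp$.

Every staged route of pair 2 has $\mu\omega$-weight $2^{k+1}-2$, and the detour has $\mu\omega$-weight $2^{k+1}-4$. If $\eta$ is the flow on the detour, then
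$$\langle\omega,z\rangle=\text{constant}-2\eta.$$
Thus the affine map from branch flows meeting the demands, with signs unrestricted, to road loads is a bijection.

Choose a feasible flow $f^0$ with $\eta=0$ and positive flow on every other branch, and let $z^0$ be its load. For small $t>0$, the load $z^*=z^0-t\omega$ comes from a feasible flow $f^*$ that uses every branch. Give road $l$ the delay $3+z_l-z_l^*$, which is positive because $z_l^*\le2$. Up to a common constant, the delay of an intended route is then the sum of $z_l-z_l^*$ over its roads.

At $f^*$, all intended routes are tied. At $f^0$, we have $z-z^*=t\omega$, so the staged routes are tied and the detour is slower by $2t$. Both flows are therefore equilibria.

In any equilibrium that uses every branch, the ties within stages give $z-z^*=t'\omega$, and the tie with the detour gives $2t'=0$. Such an equilibrium has the same branch flows as $f^*$. These equilibria therefore form an open and closed subset of $\mathcal E$ that does not contain $f^0$.

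Finally, give the connector delays a small positive slope. Connector loads are linear in the branch flows. The branch flows of $f^*$ solve the nonsingular linear system of all ties. Those of $f^0$ solve the nonsingular system consisting of the ties within stages and $\eta=0$. All remaining conditions are strict inequalities. Both solutions thus persist for a small enough slope, and the preceding argument still applies. ∎

## 7 Conclusion and Future Work

We asked when the equilibria of a mixed-autonomy network form a connected set. For acyclic networks with one O/D pair, this holds for all admissible delays and demands exactly when there is no lock. The heterogeneity that all networks with one O/D pair and $n$ nodes can tolerate has order $n^{-2}$, while with two pairs it can be exponentially small. Under our sufficient conditions and with polynomial delays, a curve of equilibria joins the worst equilibrium to the best. In Example 1, every continuous transition from the slower equilibrium to the best one must at some point place vehicles on routes that are not fastest.

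Several questions remain. We proved that a lock can disconnect the equilibrium set only in acyclic networks. The exponents of the two bounds in Theorem 3 differ by a logarithmic factor. We also have not bounded the delay lost by remaining in one component, and the gap in Example 1 is small. Finally, it would be useful to know when a curve to the best equilibrium can be chosen so that the social delay never increases along it.
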